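\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pw}{\operatorname{pw}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{Joint versus two-stage estimation in Gaussian graphical models with heterogeneous means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the observations in a Gaussian graphical model have different means, one can estimate the means of each variable separately and then fit the graph, or estimate the means and the graph jointly. Li, Qian, Levina and Zhu (2020) found no benefit from joint estimation on network-linked data and conjectured that this holds in general. We settle the minimax version of this conjecture for the mean matrix, allowing arbitrary symmetric convex constraints and imposing no eigenvalue conditions. The largest factor by which joint estimation can reduce the risk on a given conditional dependence graph is bounded above and below by powers of the graph's pathwidth. Thus the conjecture holds up to constants on a family of graphs exactly when the family has bounded pathwidth. It fails on trees, and it fails by a polynomial factor on lattices, even if the correlations are unknown. For a fixed constraint and sufficiently many variables, we also determine the risk under the most favorable covariance, up to universal constants. For Laplacian cohesion on any network, the gain tends to one under a mild condition on the dimension. For sparse regression, correlation can remove the logarithmic cost of variable selection, and essentially nothing more.
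\end{abstract}

\section{Introduction}

Multivariate observations often share a dependence structure but not a mean. The mean may vary with covariates, with time, or over a network that links the sampled units. Gaussian graphical models for such data are fitted in one of two ways. A two-stage method estimates the mean of each variable from that variable alone, and then learns the graph from the residuals \citep{cai,yin13}. A joint method lets the precision matrix enter the estimation of the means, usually through a penalized likelihood \citep{rothman,yin11,lee}. Joint methods cost much more, since they couple all the variables and all the tuning parameters. Their appeal is that correlated variables carry information about each other's noise.

Whether that information can be used is less clear. If all variables follow a linear model with the same design, it cannot: generalized least squares reduces to separate ordinary least squares fits \citep{zellner}. This identity breaks down under regularization. Nevertheless, \citet{li} observed that joint estimation did not improve on two-stage estimation when the means are cohesive over a network. They pointed to similar findings for sparse regression \citep{yin13,lin} and conjectured that the phenomenon is general. Their proposed explanation is that even an oracle who knows the precision matrix cannot estimate the means substantially better. They supported it by comparing two particular linear smoothers, assuming that the precision matrix is diagonally dominant and has bounded eigenvalues. This leaves open other estimators, other constraints, and strong dependence, which is where a gain would be most expected.

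In this paper, we determine when the explanation is correct in the minimax sense. We constrain the standardized mean of every variable to a symmetric convex set $K$. The \emph{gain} is the minimax risk of estimating the means one variable at a time, divided by the minimax risk of estimating them together with the covariance known. We characterize the gain from two sides.

The first characterization is in terms of the conditional dependence graph $H$. If $\Gamma(H)$ is the largest gain that $H$ allows, and $w$ is one plus the pathwidth of $H$, then
\[
c\,w^{1/21}\le \Gamma(H)\le C\,w^2\log(2w).
\]
The upper bound does not involve the sample size, the dimension, the constraint or the condition number. It covers, for instance, every nonstationary autoregression of fixed order. The lower bound shows that sparsity of the graph is not enough. With $p$ variables, the gain can be of order $\sqrt{\log p}$ on a binary tree and $p^{1/4}$ on a lattice, and it is achieved by an estimator that is not told the correlations.

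The second characterization is in terms of $K$. For large $p$, the risk under the most favorable covariance has the order of the largest Bayes risk of a \emph{Gaussian} prior that is nearly supported on $K$. So the conjecture holds for $K$ exactly when Gaussian priors are least favorable up to a constant. This separates the two settings that motivated it. It is true for Laplacian cohesion, where the gain tends to one on every network. It is false for sparse regression on $N$ covariates, where the gain can be of order $\sqrt{\log N}$.

Section~\ref{sec:model} defines the model and the gain and reviews related work. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their scope. All proofs are in the Appendix.

\section{Joint and two-stage estimation of heterogeneous means}\label{sec:model}

\subsection{Preliminaries}

We write $X_{\cdot j}$ for the $j$th column of a matrix $X$ and $\norm{X}_F$ for its Frobenius norm. The symbol $\norm{\cdot}$ denotes the Euclidean norm of a vector or the spectral norm of a matrix. For $\Omega\succ0$, let $\norm{\phi}_\Omega^2=\phi^T\Omega^{-1}\phi$. The letters $c$ and $C$ denote positive universal constants that may change from line to line. Following \citet{li}, a \emph{network} links observations and a \emph{graph} links variables.

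A covariance matrix $\Sigma\succ0$ is \emph{Markov} on a graph $H$ if $(\Sigma^{-1})_{jk}=0$ whenever $j\ne k$ are not adjacent in $H$. A \emph{path decomposition} of $H$ is a sequence of vertex sets, called bags, such that every edge lies in some bag and every vertex lies in a nonempty run of consecutive bags. The \emph{pathwidth} $\pw(H)$ is the smallest possible size of the largest bag, minus one. Paths and stars have pathwidth one, and a precision matrix with bandwidth $k$ gives pathwidth at most $k$. The complete binary tree on $p$ vertices has pathwidth of order $\log p$, and the square lattice has pathwidth $\sqrt p$. A \emph{minor} of $H$ is obtained by deleting vertices or edges and contracting edges.

\subsection{The model and the mean classes}

We observe
\[
X=M+E\in\R^{n\times p},
\]
where the rows of $E$ are independent $N(0,\Sigma)$ vectors. Let $\sigma_j^2=\Sigma_{jj}$, and let $\Omega$ be the correlation matrix. A \emph{mean class} is a compact convex set $K\subset\R^n$ with $K=-K$ and $K\neq\{0\}$. We assume that
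\[
M\in\mathcal M=\{M: M_{\cdot j}\in\sigma_jK\text{ for all }j\}.
\]
The variances are treated as known, as they are for standardized data. Nothing links the means of different variables, so any benefit of pooling must come from the noise.

Two examples are central. Let $\mathcal L$ be the Laplacian of a network on the $n$ observations, divided by the average degree. The \emph{cohesion class} is
\begin{equation}\label{eq:coh}
K=\{\theta:\theta^T\mathcal L\theta\le\rho,\ \norm{\theta}^2\le b^2n\}.
\end{equation}
For a design matrix $A$ with columns $a_1,\dots,a_N$, the \emph{sparse regression class} is
\begin{equation}\label{eq:lasso}
K=\{A\beta:\norm{\beta}_1\le1\}=\conv\{\pm a_1,\dots,\pm a_N\},
\end{equation}
where the radius of the $\ell_1$ ball has been absorbed into $A$.

\subsection{The gain from joint estimation}

With $Z\sim N(0,I_n)$, define
\[
R(K)=\inf_{\hat\theta}\sup_{\theta\in K}\E\norm{\hat\theta(\theta+Z)-\theta}^2,
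\qquad
R(K,\Sigma)=\inf_{\hat M}\sup_{M\in\mathcal M}\frac{\E\norm{\hat M-M}_F^2}{\tr\Sigma}.
\]
The estimator $\hat M$ may use all of $X$ and the true $\Sigma$, so no joint procedure has worst-case risk below $R(K,\Sigma)$. If each $\hat M_{\cdot j}$ may depend only on $X_{\cdot j}$, as in a two-stage method, the same infimum equals $R(K)$.

\begin{defi}[Gain]
The gain is $\gain(K,\Sigma)=R(K)/R(K,\Sigma)$. For a graph $H$, let $\Gamma(H)$ be the supremum of the gain over all $n$, all mean classes $K\subset\R^n$, and all $\Sigma$ that are Markov on $H$.
\end{defi}

Two elementary facts show where the difficulty lies.

\begin{prop}\label{prop:basic}
We have $1\le\gain(K,\Sigma)\le1/\lambda_{\min}(\Omega)$. For each fixed $j$, the minimax risk of estimating $M_{\cdot j}$ from all of $X$, with $\Sigma$ known, is exactly $\sigma_j^2R(K)$.
\end{prop}

Bounded eigenvalues therefore rule out a large gain from the outset. Even without them, no single variable can benefit from the others in the worst case. A gain occurs only if the variables cannot all be hard to estimate at the same time.

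\subsection{Related work}

Known gains from pooling come from structure that is absent here. The responses may share a coefficient vector across different designs \citep{jain,chenb}, or they may share a support \citep{lounici}. Correlation among the coordinates of a single sparse vector can also help \citep{hall}, whereas here the coordinates of each column are independent. For Gaussian process models, cokriging reduces to separate kriging under a separable covariance \citep{wackernagel}, and \citet{chenk} study the value of cokriging under more general sampling designs. Our lower bounds on the risk use priors with this separable form and a non-Gaussian analog of it.

The closest work in technique is that of \citet{kelner}, who showed that treewidth governs when a preconditioned lasso succeeds for a Gaussian design. They use a nested dissection factorization of the covariance \citep{george}, with $O(t\log p)$ nonzero entries per row at treewidth $t$. They also embed hard instances in graphs through lattice minors. We borrow both devices. However, the row norms obtained from such a factorization can grow with $p$ even on a path. The main new step in our upper bound is to choose the separators according to the covariance, which removes all dependence on $p$ at bounded pathwidth. The main new step in our lower bound is to convert a Nash-type inequality for the precision matrix into a reduction in risk.

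We also use the matrix shrinkage estimator of \citet{efron}, the theory of linear minimax estimation \citep{pinsker,juditsky}, and the projection argument of \citet{zhang} for sparse regression with arbitrary design.

\section{Theoretical properties}\label{sec:theory}

\subsection{Graphs on which joint estimation can help}

\begin{thm}[Pathwidth determines the gain]\label{thm:graph}
Let $H$ be a graph on $p$ vertices and let $w=\pw(H)+1$. Then
\[
c\,w^{1/21}\le\Gamma(H)\le C\,w^2\log(2w).
\]
The lower bound is attained on a sparse regression class with $n\le Cp^4$, by an estimator that does not use the correlations.
\end{thm}

In particular, two-stage estimation is within a constant of the oracle, uniformly over mean classes and over a family of graphs, if and only if the family has bounded pathwidth. The upper bound rests on the following property of Gaussian graphical models.

\begin{thm}[Square roots with summable rows]\label{thm:factor}
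Let $\Omega$ be a correlation matrix that is Markov on a graph of pathwidth at most $w-1$. Then $\Omega=\Phi\Phi^T$ for a square matrix $\Phi$ with
\[
\max_j\sum_a|\Phi_{ja}|\le Cw\sqrt{\log(2w)}.
\]
\end{thm}

Given such a $\Phi$, we mix independent least favorable signals with the same coefficients that mix independent noise. The bound on the rows keeps the resulting means inside a fixed multiple of $K$, and the mixed problem is as hard as the independent ones.

For the lower bound, we need a property of $\Omega$ that an estimator can exploit.

\begin{defi}[Nash constant]
For a possibly singular $q\times q$ correlation matrix $\Omega$, let
\[
\gamma(\Omega)=\max\big\{\norm{\phi}^2/\norm{\phi}_1:\ \phi=\Omega^{1/2}u,\ \norm{u}\le1\big\},\qquad\text{with }0/0=0.
\]
\end{defi}

The function $\gamma$ is continuous, and $q^{-1/2}\le\gamma\le1$. For nonsingular $\Omega$, it is the best constant in
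\begin{equation}\label{eq:nash}
\norm{\phi}^2\le\gamma(\Omega)\,\norm{\phi}_1\norm{\phi}_\Omega,
\end{equation}
which has the form of the two-dimensional inequality of \citet{nash}. When $\gamma$ is small, any effect of a covariate that can be mistaken for noise is spread thinly over many responses. It then uses much of their $\ell_1$ budgets and contributes little squared error.

\begin{prop}\label{prop:nash}
For every $q$, there is a sparse regression class $K_q$ with $n\le Cq^4$ and $N=2^{q+2}$, contained in the ball of radius $\sqrt q$, such that $R(K_q)\ge q/32$. There is also an estimator, depending only on $q$, such that for every nonsingular $q\times q$ correlation matrix $\Sigma=\Omega$,
\[
\sup_{M\in\mathcal M}q^{-1}\E\norm{\hat M-M}_F^2\le C\gamma(\Omega)\,q.
\]
\end{prop}

Binary trees and lattices support marginal distributions with small Nash constants, and every graph of large pathwidth contains a large minor of one of these two types.

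\begin{prop}\label{prop:examples}
If $H$ has the complete binary tree of height $D$ as a minor, then $\Gamma(H)\ge c\sqrt{D+1}$. If $H$ has the $g\times g$ lattice as a minor, then $\Gamma(H)\ge c\sqrt g$. If $H$ is the complete graph on $p$ vertices, then $\Gamma(H)\ge c\sqrt p$.
\end{prop}

\begin{rem}\label{rem:unit}
The definition of $\Gamma(H)$ allows unequal variances, so that the gain on one part of $H$ is not diluted by the rest. The failure of the conjecture does not depend on this. The example on the complete graph has unit variances. The other two examples can be given unit variances by attaching leaves to the graph, which keeps it a tree or a planar graph, respectively.
\end{rem}

\subsection{Mean classes for which joint estimation can help}

We now fix $K$ and let the covariance vary. For $V\succeq0$, let $\xi_V\sim N(0,V)$ and let
\[
f(V)=\tr V(I+V)^{-1}
\]
be the Bayes risk of estimating $\xi_V$ in standard Gaussian noise.

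\begin{defi}[Gaussian risk]
$G_p(K)=\sup\{f(V):V\succeq0,\ \p(\xi_V\notin K)\le1/(12p)\}$.
\end{defi}

\begin{thm}[Risk under the most favorable covariance]\label{thm:class}
For every mean class $K\subset\R^n$ and every $p\times p$ covariance matrix $\Sigma\succ0$,
\[
R(K,\Sigma)\ge\tfrac12G_p(K).
\]
There is a universal constant $C_0$ such that if $p\ge C_0n^4$, then $R(K,\Sigma)\le C\,G_p(K)$ for some correlation matrix $\Sigma\succ0$.
\end{thm}

For $p\ge C_0n^4$, the largest gain on $K$ is therefore $R(K)/G_p(K)$, up to universal constants. For smaller $p$, this ratio is still an upper bound, up to a factor of two.

\subsection{Network cohesion and sparse regression}

We first apply the Gaussian lower bound to quadratic constraints.

\begin{coro}[Cohesion]\label{coro:coh}
Let $K=\{\theta:\theta^TQ_l\theta\le1,\ l=1,\dots,k\}$, where $Q_l\succeq0$ and $\sum_lQ_l\succ0$. Then $\gain(K,\Sigma)\le C\log(2kp)$ for every $\Sigma$. Along any sequence of problems with $k\log(2kp)=o(R(K))$,
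\[
\sup_{\Sigma}\gain(K,\Sigma)\to1.
\]
Both statements remain true if the first stage must apply a single linear smoother to every column.
\end{coro}

The class \eqref{eq:coh} has $k=2$. So on every network, knowing the precision matrix is asymptotically useless as soon as $\log p=o(R(K))$. The coordinatewise bounds in the Laplacian eigenbasis that are used in the proofs of \citet{li} correspond to $k=n+1$, and they allow a gain of at most $C\log(2np)$.

The joint likelihood can even do harm. With the true covariance plugged in, its estimate of the mean is
\[
\tilde M_\alpha=\arg\min_M\ \tr\{\Sigma^{-1}(X-M)^T(X-M)\}+\alpha\tr(M^T\mathcal LM).
\]

\begin{prop}\label{prop:harm}
Let the network be connected, and let $\tau$ be the smallest nonzero eigenvalue of $\mathcal L$. Let $K$ be the class \eqref{eq:coh}, let $\Sigma=(I+\mathbf 1\mathbf 1^T)/2$, and let $p\ge\max(2,2/\tau)$. Then for every $\alpha\ge0$,
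\[
\sup_{M\in\mathcal M}p^{-1}\E\norm{\tilde M_\alpha-M}_F^2\ge\min\{n/9,\ b^2n/4,\ \rho/(4\tau)\}.
\]
\end{prop}

On a square lattice network with $\rho=b=1$ and $p\ge Cn$, this bound is of order $n$, so the error per entry does not vanish. Separate Laplacian smoothing has risk $O(\sqrt n)$ in the same setting.

For sparse regression, the conclusion is different.

\begin{coro}[Sparse regression]\label{coro:lasso}
Let $K$ be the class \eqref{eq:lasso} with an arbitrary design. For every $\Sigma$, we have $\gain(K,\Sigma)\le C\sqrt{\log(2N)}\,\log(2p)$. If $R(K)\ge2\sqrt{\log(2N)}\,\log(2p)$, then
\[
\gain(K,\Sigma)\le C\sqrt{\log(2N)}.
\]
The last bound is attained up to a constant along a sequence of problems with $N\to\infty$ in which $\Sigma$ is Markov on a lattice.
\end{coro}

The factor $\sqrt{\log N}$ is the usual price of searching among $N$ covariates under an $\ell_1$ constraint. Correlated noise can remove it, although the responses are not assumed to depend on the same covariates.

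\section{Discussion}\label{sec:disc}

We have shown that the conjectured sufficiency of two-stage estimation has two different explanations. The graph may have small pathwidth, in which case the constraint on the means is irrelevant. Alternatively, Gaussian priors may be nearly least favorable for the constraint, in which case the covariance is irrelevant. Each condition is also necessary for the corresponding uniform statement, the second when $p\ge C_0n^4$. Network cohesion satisfies the second condition, which accounts for the findings of \citet{li}.

Our results concern worst-case error in the mean matrix. They do not exclude gains at particular means, and they do not compare the two approaches on graph recovery. The polynomial gains in Proposition~\ref{prop:examples} use exponentially many covariates, as Corollary~\ref{coro:lasso} shows they must. The exponents in Theorem~\ref{thm:graph} are unlikely to be sharp. The lower one inherits the loss in the excluded grid theorem, and our examples show only that the upper one is at least $1/2$. It also remains open how far the condition $p\ge C_0n^4$ can be weakened.

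\appendix
\section{Proofs}

When bounding $R(K,\Sigma)$ from below, we divide the $j$th column by $\sigma_j$. The noise covariance becomes $\Omega$, and the loss becomes an average of the column losses with weights $\sigma_j^2/\tr\Sigma$. For a compact set of means and nonsingular Gaussian noise, the minimax risk equals the supremum of the Bayes risks \citep[Chapter 4]{johnstone}. We also use two simple facts. Adding independent noise cannot decrease a minimax risk, and $f(V/s)\ge f(V)/s$ for $s\ge1$.

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
Separate estimation gives $R(K,\Sigma)\le R(K)$. Let $\lambda=\lambda_{\min}(\Omega)\le1$. Replacing $\Omega$ by $\lambda I$ removes independent noise, and product priors then give $R(K,\Sigma)\ge\lambda R(K/\sqrt\lambda)\ge\lambda R(K)$.

For the second claim, consider the submodel $M_{\cdot k}=\Omega_{jk}\theta$ with $\theta\in K$. The vectors $X_{\cdot k}-\Omega_{jk}X_{\cdot j}$ are independent of $X_{\cdot j}$, and their law does not depend on $\theta$. Hence $X_{\cdot j}$ is sufficient, and the minimax risk is $R(K)$.
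\end{proof}

\subsection{The upper bound in Theorem~\ref{thm:graph}}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
Let $(x_1,\dots,x_p)\sim N(0,\Omega)$, and let $\mathcal H$ be the span of these variables with the covariance inner product. For any orthonormal basis $(u_a)$ of $\mathcal H$, the matrix $\Phi_{ja}=\ip{x_j}{u_a}$ satisfies $\Phi\Phi^T=\Omega$. We construct a basis in which every $x_j$ has small $\ell_1$ norm. A subspace and the orthogonal projection onto it are denoted by the same symbol.

Take a path decomposition with bags $1,\dots,T$ of size at most $w$, and add empty bags $0$ and $T+1$. Let $P_r$, $F_r^-$ and $F_r^+$ be the spans of the variables in bag $r$, in bags $0,\dots,r$, and in bags $r,\dots,T+1$, respectively. Bag $r$ separates the earlier bags from the later ones in the graph. By the Markov property, $\mathcal H$ is the orthogonal sum of $F_r^-\ominus P_r$, $P_r$ and $F_r^+\ominus P_r$. Therefore, as operators,
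\begin{equation}\label{eq:markov}
F_r^-+F_r^+=I+P_r,\qquad F_r^-F_r^+=F_r^+F_r^-=P_r.
\end{equation}

\emph{Step 1: splitting intervals.} For $s\le t$, let $W(s,t)$ be the space of vectors orthogonal to both $F_s^-$ and $F_t^+$. Its dimension is the number of vertices that occur only in bags strictly between $s$ and $t$. In particular, $W(0,T+1)=\mathcal H$, and $W(s,t)=\{0\}$ if $t-s\le1$. Also, $W(s,t)\perp P_r$ unless $s<r<t$.

If $t-s\ge2$, we split $(s,t)$ at an index $i\in\{s+1,\dots,t\}$ into the shorter intervals $(s,i-1)$ and $(i,t)$. The spaces $W(s,i-1)$ and $W(i,t)$ lie in $W(s,t)$. They are orthogonal, because the first lies in $(F_i^+)^\perp\subset F_i^-$ and the second is orthogonal to $F_i^-$. Define the detail space
\[
\Delta(s,t)=W(s,t)\ominus\{W(s,i-1)\oplus W(i,t)\}.
\]
A vertex counted in $\dim W(s,t)$ but in neither child belongs to bag $i-1$ or bag $i$, so $\dim\Delta(s,t)\le2w$. Splitting recursively from $(0,T+1)$ writes $\mathcal H$ as an orthogonal sum of detail spaces. Our basis is a union of orthonormal bases of these spaces.

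\emph{Step 2: choosing the splits.} Set $\epsilon=1/(4w)$ and $h=\lceil\log_2(32w^3)\rceil$, and group the generations of the recursion into rounds of $h$. Suppose $(s,t)$ starts a round. Let $\Pi^-$ and $\Pi^+$ be the images of $W(s,t)^\perp$ under $F_t^--F_s^-$ and $F_s^+-F_t^+$, respectively. The space $W(s,t)^\perp$ is spanned by $F_s^-$ and $F_t^+$. The operator $F_t^--F_s^-=(I-F_s^-)F_t^-$ annihilates $F_s^-$, and by \eqref{eq:markov} it maps $F_t^+$ into $(I-F_s^-)P_t$. Hence $\dim\Pi^-\le w$, and symmetrically $\dim\Pi^+\le w$. The weights
\[
\omega_i=\tr\{(F_i^--F_{i-1}^-)\Pi^-\}+\tr\{(F_{i-1}^+-F_i^+)\Pi^+\},\qquad s<i\le t,
\]
are thus nonnegative and sum to at most $2w$.

Give a subinterval $(s',t')$ the weight $\sum_{s'<i\le t'}\omega_i$. Throughout the round, we split at a weighted median, so that each child has at most half the weight of its parent. A descendant $(s',t')$ that starts the next round has weight at most $2w2^{-h}\le\epsilon^2$. Hence $\norm{(F_{t'}^--F_{s'}^-)\Pi^-}\le\epsilon$ and $\norm{(F_{s'}^+-F_{t'}^+)\Pi^+}\le\epsilon$. It follows that for all $x\perp W(s,t)$,
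\begin{equation}\label{eq:contract}
\norm{(F_{t'}^--F_{s'}^-)x}\le\epsilon\norm{(F_t^--F_s^-)x},\qquad
\norm{(F_{s'}^+-F_{t'}^+)x}\le\epsilon\norm{(F_s^+-F_t^+)x}.
\end{equation}

\emph{Step 3: distant rounds interact weakly.} Fix a bag $r\in\{1,\dots,T\}$. The intervals of the recursion that contain $r$ in their interior form a chain. Let $(s_\ell,t_\ell)$, $\ell=0,\dots,L$, be those that start a round. Put $W_\ell=W(s_\ell,t_\ell)$ and $W_{L+1}=\{0\}$.

Let $\ell\le m\le L$, $x\perp W_\ell$ and $y\in W_m$. Then $y$ is orthogonal to $x$, to $F_{s_m}^-$ and to $F_{t_m}^+$, so \eqref{eq:markov} gives
\[
\ip{P_rx}{y}=\ip{(F_r^--F_{s_m}^-)x}{y}+\ip{(F_r^+-F_{t_m}^+)x}{y}.
\]
The two projections here are dominated by $F_{t_m}^--F_{s_m}^-$ and $F_{s_m}^+-F_{t_m}^+$. Since $x$ is orthogonal to each of $W_\ell,\dots,W_{m-1}$, we can apply \eqref{eq:contract} in each of these rounds to get
\begin{equation}\label{eq:weak}
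|\ip{P_rx}{y}|\le2\epsilon^{m-\ell}\norm{x}\norm{y}.
\end{equation}
This also holds trivially for $m=L+1$.

\emph{Step 4: only $O(w)$ rounds matter.} Consider the operators $\Lambda_\ell=P_r(I-W_\ell)P_r$ on the space $P_r$, which has dimension $d\le w$. They increase from $\Lambda_0=0$ to $\Lambda_{L+1}=I$. Let $\lambda_1(\ell)\ge\dots\ge\lambda_d(\ell)$ be their eigenvalues, each of which is nondecreasing in $\ell$. We claim that
\begin{equation}\label{eq:eig}
\lambda_i(\ell)\{1-\lambda_i(m)\}\le4\epsilon^{2(m-\ell)}\qquad\text{for }\ell\le m.
\end{equation}
We may assume that both factors are positive. The span of the first $i$ eigenvectors of $\Lambda_\ell$ and the span of the last $d-i+1$ eigenvectors of $\Lambda_m$ share a unit vector $z$. Put
\[
x=(I-W_\ell)\Lambda_\ell^{-1}z,\qquad y=W_m(I-\Lambda_m)^{-1}z,
\]
with the inverses taken on those spans. Then $P_rx=P_ry=z$, so $\ip{P_rx}{y}=1$. Moreover, $\norm{x}^2=\ip{z}{\Lambda_\ell^{-1}z}\le1/\lambda_i(\ell)$, and likewise $\norm{y}^2\le1/\{1-\lambda_i(m)\}$. Now \eqref{eq:weak} gives \eqref{eq:eig}.

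Let $\ell_i$ be the first $\ell$ with $\lambda_i(\ell)\ge1/2$. Apply \eqref{eq:eig} to the pair $(\ell_i,\ell)$ if $\ell\ge\ell_i+3$, and to the pair $(\ell+1,\ell_i-1)$ if $\ell\le\ell_i-3$. This yields
\begin{equation}\label{eq:incr}
\lambda_i(\ell+1)-\lambda_i(\ell)\le8\epsilon^{2(|\ell-\ell_i|-2)}\qquad\text{whenever }|\ell-\ell_i|\ge3.
\end{equation}

\emph{Step 5: summing the coefficients.} Let $v\in P_r$ be a unit vector and set $\delta_\ell=\norm{(W_\ell-W_{\ell+1})v}^2$. Then $\sum_{\ell=0}^L\delta_\ell=1$, and
\[
\delta_\ell=\ip{v}{(\Lambda_{\ell+1}-\Lambda_\ell)v}\le\tr(\Lambda_{\ell+1}-\Lambda_\ell)=\sum_{i=1}^d\{\lambda_i(\ell+1)-\lambda_i(\ell)\}.
\]
At most $5w$ values of $\ell$ are within distance two of some $\ell_i$. Using the Cauchy--Schwarz inequality for these and \eqref{eq:incr} for the rest,
\[
\sum_\ell\sqrt{\delta_\ell}\le\sqrt{5w}+2\sqrt8\,w\frac{\epsilon}{1-\epsilon}\le\sqrt{5w}+2.
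\]
The vector $v$ is orthogonal to every detail space off the chain. The detail spaces on the chain in round $\ell$ have total dimension at most $2wh$, and they lie in $W_\ell\ominus W_{\ell+1}$. Therefore
\[
\sum_a|\ip{v}{u_a}|\le\sqrt{2wh}\sum_\ell\sqrt{\delta_\ell}\le\sqrt{2wh}\,(\sqrt{5w}+2).
\]
Every $x_j$ is a unit vector in some $P_r$, which completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:graph}]
Take $\Phi$ from Theorem~\ref{thm:factor}, and let $\kappa\ge1$ be the largest $\ell_1$ norm of its rows. Let $\pi$ be a prior on $K/\kappa$, with Bayes risk $r(\pi)$ in standard Gaussian noise. Draw the columns of $U\in\R^{n\times p}$ independently from $\pi$, and put $M=U\Phi^T$. By symmetry and convexity, every column of $M$ lies in $K$.

We can write $X=(U+Z)\Phi^T$, where $Z$ has independent standard normal entries. Given $X$, or equivalently $U+Z$, the columns of $U$ are independent. The Bayes risk for $M_{\cdot j}=\sum_a\Phi_{ja}U_{\cdot a}$ is therefore $\sum_a\Phi_{ja}^2r(\pi)=r(\pi)$, for every $j$. Maximizing over $\pi$ gives $R(K,\Sigma)\ge R(K/\kappa)$. Finally, $\kappa^2R(K/\kappa)$ is the minimax risk over $K$ at noise level $\kappa\ge1$, so it is at least $R(K)$. Hence $\gain(K,\Sigma)\le\kappa^2\le Cw^2\log(2w)$.
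\end{proof}

\subsection{The lower bound in Theorem~\ref{thm:graph}}

\begin{proof}[Proof of Proposition~\ref{prop:nash}]
Let $\eta=q^{-3/2}/2$ and $N=2^{q+2}$. By Hoeffding's inequality for random sign vectors, there are unit vectors $a_1,\dots,a_N$ in dimension at most $Cq^4$ with $|a_k^Ta_l|\le\eta$ for $k\ne l$. Append $n_0=\lceil Cq\rceil$ zero coordinates to each. Let $A=(a_1,\dots,a_N)$ and $K_q=\sqrt q\,\conv\{\pm a_k\}$.

The points $\sqrt q\,a_k/2$ have pairwise squared distances at least $q/4$. The corresponding distributions have Kullback--Leibler divergence $q/8$ from $N(0,I)$. By Fano's inequality, any test among them errs with average probability at least $1-(q/8+\log2)/\log N\ge1/2$. Hence $R(K_q)\ge q/32$.

Write $M=AB$, where each column of $B$ has $\ell_1$ norm at most $\sqrt q$. The last $n_0$ rows of $X$ have mean zero; let $\hat\Omega$ be their second moment matrix. We use a multivariate version of the Dantzig constraint \citep{candes}. Let $\hat B$ be the matrix of smallest Frobenius norm such that
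\[
\max_j\norm{\hat B_{\cdot j}}_1\le\sqrt q,\qquad\max_k\norm{(X-A\hat B)^Ta_k}_{\hat\Omega}\le6\sqrt q,
\]
with $\hat B=0$ if there is none. Set $\hat M=A\hat B$.

Each $E^Ta_k$ has the law $N(0,\Omega)$. By the standard concentration bounds for Wishart matrices and chi-squared variables, with probability at least $1-3e^{-q}$,
\[
\Omega/2\preceq\hat\Omega\preceq2\Omega,\qquad\max_k\norm{E^Ta_k}_\Omega\le\sqrt q+\sqrt{2\log N+2q}\le4\sqrt q.
\]
On this event $B$ is feasible. Let $d_k$ and $\psi_k$ be the $k$th rows of $\hat B-B$ and $A^TA(\hat B-B)$. Feasibility of $B$ and $\hat B$ gives $\norm{\psi_k}_\Omega\le12\sqrt{2q}\le17\sqrt q$. Each entry of $\psi_k-d_k$ is at most $2\eta\sqrt q=1/q$ in absolute value, so $\norm{\psi_k-d_k}_1\le1$.

Write $\gamma=\gamma(\Omega)$, and recall that $\gamma\sqrt q\ge1$. If $\norm{d_k}_1\le1$, then $d_k^T\psi_k\le2\norm{d_k}_1$. Otherwise $\norm{\psi_k}_1\le2\norm{d_k}_1$, and \eqref{eq:nash} gives
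\[
d_k^T\psi_k\le\norm{\psi_k}^2+\norm{\psi_k}_1\le(17\gamma\sqrt q+1)\norm{\psi_k}_1\le36\gamma\sqrt q\,\norm{d_k}_1.
\]
Since $\sum_k\norm{d_k}_1\le2q^{3/2}$, we obtain
\[
\norm{\hat M-M}_F^2=\sum_kd_k^T\psi_k\le72\gamma q^2.
\]
Off the event, the loss is at most $4q^2$. This adds at most $12q^2e^{-q}\le12\gamma q^2$ to its expectation.
\end{proof}

The next lemma is a standard fact about Gaussian samples, proved as in \citet{figiel}. Here $\norm{\cdot}_K$ is the norm on the span of $K$ whose unit ball is $K$.

\begin{lem}\label{lem:design}
Let $K\subset\R^n$ be a mean class, and suppose that $r\ge C\log(2q)$ and $q\ge Cnr$. With probability at least $0.9$, independent $N(0,I_r)$ vectors $z_1,\dots,z_q$ satisfy
\begin{enumerate}
\item[(a)] $\sqrt r/2\le\norm{z_j}\le2\sqrt r$ for all $j$, and $\sum_jz_jz_j^T\preceq9qI$;
\item[(b)] $q^{-1}\sum_j\norm{Uz_j}_K\ge\frac13\E\norm{Uz}_K$ for every $U\in\R^{n\times r}$ with range in the span of $K$, where $z\sim N(0,I_r)$.
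\end{enumerate}
\end{lem}

\begin{proof}
By the usual bounds on Gaussian norms and singular values, (a) fails with probability at most $2qe^{-cr}+e^{-q/2}$. For (b), note that $\nu(U)=\E\norm{Uz}_K$ is a norm on a space of dimension at most $nr$. By Jensen's inequality, $z\mapsto\norm{Uz}_K$ is Lipschitz with constant $\sqrt{\pi/2}\,\nu(U)$. If $\nu(U)=1$, Gaussian concentration shows that $\hat\nu(U)=q^{-1}\sum_j\norm{Uz_j}_K$ lies in $[3/4,5/4]$, except with probability $2e^{-q/(16\pi)}$. Take a union bound over a $1/4$-net of the unit sphere of $\nu$, of size at most $9^{nr}$. Since $\hat\nu$ is a seminorm, it is then at most $5/3$ on the whole sphere, and so at least $3/4-5/12=1/3$.
\end{proof}

Call a $q\times q$ correlation matrix $\Omega$ \emph{realizable} on $H$ if there are $q$ vertices, called terminals, and a sequence of covariance matrices Markov on $H$ whose restrictions to the terminals converge to $\Omega$.

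\begin{lem}\label{lem:real}
If $\Omega$ is realizable on a minor of $H$, then it is realizable on $H$, and $\Gamma(H)\ge c/\gamma(\Omega)$.
\end{lem}

\begin{proof}
Let $\Theta'$ be a precision matrix supported on a minor $H'$. The vertices $v$ of $H'$ correspond to disjoint connected sets $S_v$ in $H$, and each edge $uv$ of $H'$ corresponds to an edge of $H$ from some $j_{uv}\in S_u$ to some $j_{vu}\in S_v$. Pick $j_v\in S_v$, and consider the quadratic form
\[
\sum_v\Theta'_{vv}x_{j_v}^2+2\sum_{uv}\Theta'_{uv}x_{j_{uv}}x_{j_{vu}}+\sum_{j\notin\bigcup_vS_v}x_j^2+t\sum_v\ \sum_{i\sim j\text{ in }S_v}(x_i-x_j)^2.
\]
Its matrix is supported on $H$. The last sum vanishes exactly on the vectors that are constant on each $S_v$, and the remaining terms are positive definite on that subspace. By block inversion, the form is positive definite for large $t$, and its inverse restricted to the vertices $j_v$ converges to $(\Theta')^{-1}$ as $t\to\infty$. This proves the first claim.

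By continuity of $\gamma$, we can now choose $\Sigma$ Markov on $H$ so that the correlation matrix of the terminals has Nash constant at most $2\gamma(\Omega)$. Rescaling variables preserves the Markov property. We give the terminals unit variance and the other variables total variance at most one. Take $K=K_q$, apply Proposition~\ref{prop:nash} to the terminals, and estimate the other columns by zero. The normalized risk is at most $C\gamma(\Omega)q+1\le(C+1)\gamma(\Omega)q$, whereas $R(K_q)\ge q/32$.
\end{proof}

To obtain unit variances as in Remark~\ref{rem:unit}, attach $m$ leaves to each terminal, each equal to the terminal plus a small independent noise, and standardize all variables. Apply Proposition~\ref{prop:nash} to each of the $m$ layers of leaves, and estimate the $p$ original columns by zero. The normalized risk is at most $C\gamma(\Omega)q+p/m$, so $m=p$ suffices.

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
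\emph{Trees.} Place independent $N(0,1/(D+1))$ variables on the vertices of the tree, and let $x_v$ be their sum along the path from the root to $v$. This vector is Markov on the tree, and the $2^D$ leaves have unit variance. Let $\Omega$ be the correlation matrix of the leaves. The vectors in the definition of $\gamma(\Omega)$ are
\[
\phi=(D+1)^{-1/2}\sum_vu_v\mathbf 1_v,\qquad\norm{u}\le1,
\]
where $\mathbf 1_v$ indicates the leaves below $v$.

For $0\le k\le D$, let $J_k$ be the orthogonal projection that averages over the leaves of each subtree of height $k$. Then $\norm{J_k\phi}^2\le2^{-k}\norm{\phi}_1^2$. The vectors $\mathbf 1_v$ at height $i$ are orthogonal and have squared norm $2^i$, and $J_k$ fixes them if $i\ge k$. By the triangle and Cauchy--Schwarz inequalities, $(D+1)\norm{\phi-J_k\phi}^2\le\sum_{i<k}2^i$. With $y=\sqrt{D+1}\,\norm{\phi}_1$, it follows that
\[
(D+1)\norm{\phi}^2\le2^{-k}y^2+2^k-1.
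\]
The same argument gives $(D+1)\norm{\phi}^2<2^{D+1}$, and hence $y<2^{D+1}$. Take $k=0$ if $y\le1$, and $k=\lfloor\log_2y\rfloor$ otherwise. The right side of the display is then at most $3y$. Thus $\gamma(\Omega)\le3/\sqrt{D+1}$, and Lemma~\ref{lem:real} applies.

\emph{Complete graphs.} We show that for every $q$, some $q\times q$ correlation matrix has $\gamma\le C/\sqrt q$. Since $\gamma\le1$, we may assume that $q$ is large. Apply Lemma~\ref{lem:design} with $K=[-1,1]$ and $r=\lfloor cq\rfloor$, and let $B$ have rows $z_j^T/\norm{z_j}$. For all $u$,
\[
\norm{Bu}^2\le36(q/r)\norm{u}^2,\qquad\norm{Bu}_1\ge q\norm{u}/(8\sqrt r).
\]
Hence $\gamma(BB^T)\le288/\sqrt r$. Every correlation matrix is realizable on the complete graph, so Lemma~\ref{lem:real} applies with $q=p$.

\emph{Lattices.} It now suffices to realize an arbitrary $q\times q$ correlation matrix $\Omega=SS^T$, with $S$ square, on the lattice of side $4q+1$. Take a $q\times q$ array of square cells. Put a variable at the center of each cell and at the midpoint of each side. The midpoints on the top boundary form a vector $\zeta\sim N(0,I_q)$, and those on the left boundary are zero. In cell $(j,k)$, with top value $x$ and left value $s$, define the center, bottom and right values by
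\[
y=x+s,\qquad x'=y-s,\qquad s'=y+(S_{jk}-1)x.
\]
Then $x'=x$ and $s'=s+S_{jk}x$, so the right boundary carries $S\zeta\sim N(0,\Omega)$.

Add independent $N(0,\epsilon)$ noise to the left boundary and to each equation. The resulting Gaussian vector is nonsingular, and its right boundary has covariance tending to $\Omega$ as $\epsilon\to0$. Its density factorizes over the triples $\{x,s,y\}$, $\{y,s,x'\}$ and $\{y,x,s'\}$. So it is Markov on the graph that joins each center to its four midpoints and joins the midpoints of adjacent sides of each cell.

This graph is a minor of the lattice. Draw each cell on the points $\{0,\dots,4\}^2$, with center $(2,2)$. Contract $(1,2)$, $(2,1)$, $(3,2)$ and $(2,3)$ into the neighboring midpoints. Each of the points $(1,1)$, $(1,3)$, $(3,1)$ and $(3,3)$ is then adjacent to the midpoints of two adjacent sides, and contracting it into one of them supplies the required edge.
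\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:graph}]
We use two results on graph minors.
\begin{itemize}
\item A graph of treewidth $t-1$ has pathwidth at most $th+1$, or it contains a subdivision of the complete binary tree of height $h+1$ \citep[Theorem 1.1]{groenland}.
\item There are constants $c_1,c_2$ such that, for $g\ge2$, a graph of treewidth at least $c_1g^9\log^{c_2}g$ has the $g\times g$ lattice as a minor \citep[Theorem 1.1]{chuzhoy}.
\end{itemize}
Let $D\ge0$ be the largest height of a complete binary tree minor of $H$, and let $g\ge1$ be the largest side of a square lattice minor. The two results give $w\le Cg^{19/2}(D+1)$. Proposition~\ref{prop:examples} gives $\max(g,D+1)\le C\Gamma(H)^2$, so $w\le C\Gamma(H)^{21}$. Both constructions use a class $K_q$ with $q\le p$. Their estimator depends only on the set of terminals, and not on the correlations.
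\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}}

The lower bound is the case $\delta=1/12$ of the following lemma.

\begin{lem}\label{lem:gauss}
If $0<\delta<1/3$ and $\p(\xi_V\notin K)\le\delta/p$, then $R(K,\Sigma)\ge(1-\sqrt{3\delta})f(V)$ for every $\Sigma$.
\end{lem}

\begin{proof}
Draw $\operatorname{vec}(M)\sim N(0,\Omega\otimes V)$. Every column has the law $N(0,V)$, so the event $\mathcal A$ that all columns lie in $K$ has probability at least $1-\delta$. The posterior is Gaussian with covariance $\Omega\otimes V'$, where $V'=V(I+V)^{-1}$. By the inequality of \citet{anderson}, the loss $\norm{\hat M_{\cdot j}-M_{\cdot j}}^2$ of any estimator stochastically dominates $Y=\norm{\xi_{V'}}^2$. Hence
\[
\E\big[\norm{\hat M_{\cdot j}-M_{\cdot j}}^2\mathbf 1_{\mathcal A}\big]\ge\int_0^\infty\{\p(Y>s)-\delta\}_+\,ds\ge\E Y-\sqrt{\delta\,\E Y^2}.
\]
The last step applies the Cauchy--Schwarz inequality to the upper $\delta$-tail of $Y$. We have $\E Y=f(V)$ and $\E Y^2\le3f(V)^2$. The weighted average over $j$ of the left side is at most the worst-case risk.
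\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:class}]
\emph{Step 1: the covariance.} Let $r=4n^2+\lceil C\log(2p)\rceil$. If $C_0$ is large, then $r\le\sqrt p$ and Lemma~\ref{lem:design} applies with $q=p$. We also require that
\begin{equation}\label{eq:gluskin}
\max_j|z_j^Tu|\ge\tfrac14\sqrt{\log p}\qquad\text{for all unit vectors }u,
\end{equation}
a property due to \citet{gluskin}. To verify it, note that for fixed $u$ and large $p$, the maximum is below $\frac12\sqrt{\log p}$ with probability at most $\exp(-p^{3/4})$. Take a union bound over a net of mesh $1/(2\sqrt r)$, which has size at most $(1+4\sqrt r)^r$, and use $\norm{z_j}\le2\sqrt r$.

Fix vectors $z_j$ satisfying (a), (b) and \eqref{eq:gluskin}. Let $B\in\R^{p\times r}$ have rows $b_j^T=z_j^T/\norm{z_j}$, and let $\Omega_0=BB^T$. Then $B$ has rank $r$ and $\norm{B}^2\le36p/r$.

\emph{Step 2: means that can be mistaken for noise.} Suppose $U\in\R^{n\times r}$ satisfies $Ub_j\in2K$ for all $j$, and put $V=UU^T/r$. We claim that
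\begin{equation}\label{eq:fV}
f(V)\le44^2\,G_p(K).
\end{equation}
Indeed, $\norm{Uz_j}_K\le4\sqrt r$ for all $j$. By \eqref{eq:gluskin}, $\conv\{\pm z_j\}$ contains the ball of radius $\frac14\sqrt{\log p}$. So $U$ has range in the span of $K$, and $z\mapsto\norm{Uz}_K/\sqrt r$ is Lipschitz with constant $16/\sqrt{\log p}$. By (b), its Gaussian mean is at most $12$. Gaussian concentration gives
\[
\p(\norm{\xi_V}_K>44)\le p^{-2}\le1/(12p).
\]
Thus $V/44^2$ is feasible in the definition of $G_p(K)$, which proves \eqref{eq:fV}.

\emph{Step 3: the estimator.} Under $\Omega_0$ we have $X=M+ZB^T$, where $Z\in\R^{n\times r}$ has independent standard normal entries. If $\Pi$ projects onto the column space of $B$, then $X(I-\Pi)=M(I-\Pi)$ is observed without noise. Let $M_0$ be the element of $\mathcal M$ of smallest Frobenius norm with $M_0(I-\Pi)=X(I-\Pi)$. It is a nonrandom function of $M$, and $M-M_0=UB^T$ for a matrix $U$ as in Step 2. We observe
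\[
Y=(X-M_0)B(B^TB)^{-1}=U+Z.
\]
For any estimator $\hat U$, the estimator $\hat M=M_0+\hat UB^T$ satisfies
\[
p^{-1}\norm{\hat M-M}_F^2\le36\,r^{-1}\norm{\hat U-U}_F^2.
\]

If $44^2G_p(K)\le1/2$, take $\hat U=0$. By \eqref{eq:fV} we then have $V\preceq I$, so $r^{-1}\norm{U}_F^2=\tr V\le2f(V)$. Otherwise take the estimator of \citet{efron},
\[
\hat U=Y-(r-n-1)(YY^T)^{-1}Y,
\]
whose risk for $r\ge n+2$ is $nr-(r-n-1)^2\,\E\tr(YY^T)^{-1}$. Since $\E YY^T=r(I+V)$ and the trace of the inverse is convex,
\[
r^{-1}\E\norm{\hat U-U}_F^2\le n-\Big(1-\frac{n+1}{r}\Big)^2\tr(I+V)^{-1}\le f(V)+\frac{2n(n+1)}{r}\le f(V)+1.
\]
In both cases the worst-case normalized risk under $\Omega_0$ is at most $C_1G_p(K)$, for a universal constant $C_1$.

\emph{Step 4: removing the singularity.} Let $\Omega_\epsilon=(1-\epsilon)\Omega_0+\epsilon I$. Choose priors $\pi_\epsilon$ on $\mathcal M$ with Bayes risk at least $R(K,\Omega_\epsilon)-\epsilon$. Along some sequence $\epsilon\to0$, they converge weakly to a prior $\pi$. Bounded continuous functions are dense in $L^2$ of the law of $X$, and $G_p(K)>0$. So by Step 3, some bounded continuous estimator has average risk below $2C_1G_p(K)$ under $(\pi,\Omega_0)$. Its loss is a bounded continuous function of $(M,X)$, so its average risk under $(\pi_\epsilon,\Omega_\epsilon)$ converges to that value. Hence $R(K,\Omega_\epsilon)\le3C_1G_p(K)$ for some $\epsilon>0$.
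\end{proof}

\subsection{Proofs for network cohesion and sparse regression}

\begin{proof}[Proof of Corollary~\ref{coro:coh}]
Let $\mathcal V=\{V\succeq0:\tr Q_lV\le1\text{ for all }l\}$. This is a compact convex set that contains $\theta\theta^T$ for every $\theta\in K$. By the minimax theorem for convex-concave functions, some linear smoother $S$ has worst-case risk at most
\[
\min_S\max_{V\in\mathcal V}\big\{\norm{S}_F^2+\tr(I-S)V(I-S)^T\big\}=\max_{V\in\mathcal V}f(V)=:\bar R.
\]
In particular, $R(K)\le\bar R$.

Let $V$ attain the maximum, and let $m\ge0$ be an integer. Let $P$ project onto the orthogonal complement of the $m$ leading eigenvectors of all $k$ matrices $V^{1/2}Q_lV^{1/2}$, with $P=0$ if $m\ge n$. Set $V_1=V^{1/2}PV^{1/2}$. Since $V-V_1$ has rank at most $km$, eigenvalue interlacing gives $f(V_1)\ge\bar R-km$. Each matrix $PV^{1/2}Q_lV^{1/2}P$ has trace at most one and norm at most $1/(m+1)$. By Lemma 1 of \citet{laurent},
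\[
\p(\xi_{V_1}^TQ_l\xi_{V_1}>s)\le e^{-t},\qquad\text{where }s=1+2\sqrt{\frac{t}{m+1}}+\frac{2t}{m+1}.
\]
Take $t=\log(kp/\delta)$ and apply Lemma~\ref{lem:gauss} to $V_1/s$. This gives
\[
R(K,\Sigma)\ge(1-\sqrt{3\delta})(\bar R-km)/s.
\]
The choice $m=0$, $\delta=1/12$ proves the first claim. For the second, fix $\delta$ and take $m=\lceil\sqrt{\bar Rt/k}\rceil$. Then $km/\bar R\to0$ and $s\to1$, and we let $\delta\to0$. In both cases we have bounded $\bar R/R(K,\Sigma)$, which proves the statement about linear smoothers.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:harm}]
Let $\tau_i$ be the eigenvalues of $\mathcal L$, which have average one. The eigenvalues $\mu_k$ of $\Sigma$ are $(p+1)/2$, with eigenvector $\mathbf 1$, and $1/2$, with multiplicity $p-1$. In the two eigenbases, $\tilde M_\alpha$ multiplies entry $(i,k)$ of $X$ by $(1+\alpha\tau_i\mu_k)^{-1}$. If $\alpha\le1$, Jensen's inequality shows that the variance per column is at least
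\[
\frac{p-1}{2p}\sum_i(1+\tau_i/2)^{-2}\ge n/9.
\]
If $\alpha>1$, take $M=\theta\mathbf 1^T$, where $\theta$ is an eigenvector for $\tau$ with $\norm{\theta}^2=\min(\rho/\tau,b^2n)$. Since $\alpha\tau(p+1)/2\ge1$, the squared bias per column is at least $\norm{\theta}^2/4$.

For the comparison after the proposition, separate smoothing has risk at most $\alpha\rho/4+\sum_i(1+\alpha\tau_i)^{-2}$. The lattice eigenvalues have the order $(i^2+j^2)/n$ for $0\le i,j<\sqrt n$, so $\alpha=\sqrt n$ gives $O(\sqrt n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:lasso}]
Let $h_m$ be the largest $h$ for which some $m$ of the vectors $a_k$ are each at distance at least $h$ from the span of the other $m-1$. Put $h_m=0$ if $m$ exceeds the rank of $A$. Now let $m$ be the largest positive integer with $h_m\ge m$, or $m=0$ if there is none.

If $m=0$, then $R(K)\le h_1^2<1$. For a longest column $a$, the matrix $V=aa^T/\{2\log(24p)\}$ shows that $G_p(K)\ge ch_1^2/\log(2p)$. This proves the first claim, and the hypothesis of the second cannot hold. So assume $m\ge1$.

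All the $a_k$ lie within distance $h_{m+1}<m+1$ of some subspace of dimension at most $m$. This is clear if $A$ has rank at most $m$. Otherwise, choose $m+1$ columns spanning the largest volume, and drop the one closest to the span of the others. By maximality, no column is farther from that span. As in \citet{zhang}, keep the data on this subspace, and on its orthogonal complement use least squares over the projection of $K$. The risk of least squares is at most the Gaussian width of the constraint set, so
\[
R(K)\le m+(m+1)\sqrt{2\log(2N)}\le5m\sqrt{\log(2N)}.
\]

Next let $A_m$ consist of $m$ columns attaining $h_m$. The diagonal entries of $(A_m^TA_m)^{-1}$ are at most $m^{-2}$. Put $t=\log(12p)$, $s=m+\sqrt{2mt}$ and $V=A_mA_m^T/s^2$. For $z\sim N(0,I_m)$, we have $\p(\xi_V\notin K)\le\p(\norm{z}_1>s)\le e^{-t}$. The reciprocals of the $m$ nonzero eigenvalues of $V$ have average at most $s^2/m^2\le2+4t/m$. By Jensen's inequality,
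\[
G_p(K)\ge f(V)\ge\frac{m}{3+4t/m}.
\]
Theorem~\ref{thm:class} now gives
\[
\gain(K,\Sigma)\le C\sqrt{\log(2N)}\,\{1+\log(2p)/m\}.
\]
This proves the first claim. The hypothesis of the second claim forces $m\ge\frac25\log(2p)$, which proves that claim as well.

Finally, the lattice example in Proposition~\ref{prop:examples} has $p=(4q+1)^2$, $N=2^{q+2}$ and $R(K_q)\ge q/32$. For large $q$ it satisfies the hypothesis of the second claim, and its gain is at least $c\sqrt q\ge c'\sqrt{\log(2N)}$.
\end{proof}

\end{document}
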